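# Cardinality Bundling with Nearly Spence-Mirrlees Reservation Prices: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Tawarmalani and Kannan (2019) show that optimal prices for cardinality bundles can be computed in linear time when reservation prices obey the Spence-Mirrlees Single Crossing Property (SCP). We determine how far this tractability extends. Suppose that the consumers are listed in order of type, that the largest reservation price is $H$, and that every reservation price lies within $\delta$ of the corresponding entry of an SCP market. We prove that, for every fixed $\eta\in(0,1)$, it is NP-hard to come within $(1-\eta)\sqrt{2\delta H}$ of the optimal profit per consumer. This holds with zero costs, with the nearby SCP market supplied, and on instances where $\delta/H$ tends to zero. We also give an algorithm, polynomial for fixed $\eta$ and valid for all nonnegative costs, that loses at most $(1+\eta)\sqrt{2\delta H}+12\delta$ per consumer. Thus, unless P = NP, the worst-case loss of efficient pricing as $\delta/H\to0$ is $\sqrt{2\delta H}$, including the constant. We show that the same expression is the sharp leading-order bound on how much the optimal profit per consumer can move when reservation prices change by $\delta$.

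## 1 Introduction

Under cardinality bundling, a vendor posts one price for each bundle size and lets the consumer choose the contents. Hitt and Chen (2005), building on Spence (1980), studied this scheme for consumers whose reservation prices satisfy SCP. Wu, Tawarmalani and Kannan (2019), henceforth WTK, solved that model. They reformulate it as a linear program and obtain optimal prices for $I$ consumers and $J$ sizes in $O(IJ)$ time.

SCP is a system of exact inequalities, and measured reservation prices will seldom satisfy all of them. A vendor is more likely to face a table that lies within some small $\delta$ of an SCP table. Since he knows the table, he might hope that an extension of the WTK algorithm would lose only $O(\delta)$ per consumer. We show that this is impossible unless P = NP, and we identify the best guarantee that is possible.

Two lines of earlier work are closest to ours. The first concerns robustness. A discounting argument attributed to Nisan (see Balcan et al., 2005), and developed for misspecified screening models by Madarász and Prat (2017), transfers a menu between two nearby markets at a loss of order $\sqrt{\delta H}$. Balseiro et al. (2024) find the exact order of the gain from approximate incentive compatibility in the sale of one good. Their exponent approaches $1/2$ as the revenue curve becomes flat. These papers do not ask whether a vendor who knows the true market can avoid the square-root loss by computation.

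The second line concerns complexity. Without SCP and without costs, cardinality bundling is the ordered-item pricing problem of Chawla et al. (2022), who prove strong NP-hardness and give a polynomial-time approximation scheme. Their results do not depend on the distance to SCP. Structured departures from SCP have also been studied analytically (Araujo and Moreira, 2010; Araujo et al., 2026). The departures we consider are small but otherwise arbitrary.

We first show that a loss of $(1-\eta)\sqrt{2\delta H}$ per consumer is NP-hard to guarantee (Theorem 6). To our knowledge, even the order of this bound is new. The construction starts from an SCP market in which perturbations of size $\delta$ can add $\sqrt{2\delta H}$ to the profit per consumer. We arrange the perturbations so that the vendor collects this amount only by solving a hard selection problem. We then give a matching algorithm (Theorem 11). The standard discount applied to the WTK solution of a nearby SCP market guarantees four times the threshold, and a better discount reduces the factor to two. Our algorithm reaches the threshold by using the true and the fitted reservation prices together.

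## 2 Lower Bound: Model & Analysis

We use the discrete model of WTK. There are Consumers $1,\dots,I$ and Bundles $0,\dots,J$. Consumer $i$ has willingness-to-pay (WTP) $w_{ij}$ for Bundle $j$. In a *WTP matrix*, $w_{i0}=0$ and $w_{ij}$ is nondecreasing in $j$. Bundle $j$ costs the vendor $c_j\ge0$ per sale, with $c_0=0$. He posts prices $p_j$ with $p_0=0$, and we call $p_j-c_j$ the *margin* of Bundle $j$. Each consumer buys one bundle that maximizes her surplus $w_{ij}-p_j$. As in WTK, ties go to a bundle of largest margin.

Let $\pi(w,p)$ be the total profit divided by $I$, and let $\pi^*(w)=\max_p\pi(w,p)$. Write $H=\max_{i,j}w_{ij}$, and assume $H>0$. Some optimal price vector satisfies $p\ge c$, and under such a vector every purchased bundle has its margin in $[0,H]$.[^1] In computational statements, all data are rational.

A WTP matrix $w^\circ$ satisfies SCP if
$$w^\circ_{i'j}-w^\circ_{ij}\ \text{ is nondecreasing in } j\ \text{ whenever } i'\ge i. \tag{1}$$
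We say that $w$ is *$\delta$-close to SCP* if some such $w^\circ$ has $|w_{ij}-w^\circ_{ij}|\le\delta$ for all $i$ and $j$. The order of the consumers is part of the input. Hence the smallest such $\delta$, and a corresponding $w^\circ$, can be found by linear programming.

**Table 1: Willingness-to-pay for Example 1**

| Bundle size | Consumer 1 | Consumer 2 | Consumer 3 | Consumer 4 |
|---|---|---|---|---|
| 1 | **5** | 6 | 6 | 6 |
| 2 | 6 | **10** | 11 | 11 |
| 3 | 7 | 11 | **14** | 15 |
| 4 | 8 | 12 | 15 | **17** |

**Example 1** *Let costs be zero. The WTPs in Table 1 satisfy SCP. The WTK algorithm gives an optimal total profit of $40$, attained by the prices $(5,9,12,14)$. Now raise each of the four bold entries by one. The prices $(6,11,15,18)$ then sell Bundle $i$ to Consumer $i$ and earn $50$. Each change lets the vendor raise one price increment, and all higher types pay that increment too.*

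### 2.1 Sensitivity of the Optimal Profit

We first bound the amplification seen in Example 1. The classical argument rebates a fraction $\lambda$ of every margin. It loses at most $\lambda H+2\delta/\lambda$ per consumer, which is $2\sqrt{2\delta H}$ at the best $\lambda$. We halve this loss by dividing margins into tiers of decreasing width and giving a further discount $d$ at each tier. The tier boundaries are shifted at random, in the spirit of Hochbaum and Maass (1985).[^2]

**Lemma 2** *Let $d>0$ and $T=\lceil\sqrt{H/d}\,\rceil$. There are random numbers $0=\gamma_0\le\gamma_1\le\dots\le\gamma_T\le dT^2$ with the following property. For $m\ge0$, let $\operatorname{tier}(m)=\max\{t:\gamma_t+td\le m\}$. Then, for every $m\in[0,H]$,*
$$\mathbb E\,\gamma_{\operatorname{tier}(m)}\ \ge\ m-\sqrt{dH}-\tfrac73d .$$

**Proposition 3** *Let $w$ and $w'$ be WTP matrices whose entries differ by at most $\delta$. Let $H$ be the largest entry of $w$, and let $p\ge c$. Without knowing $w'$, one can construct*

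*(a) a random price vector $p'$ with $\mathbb E\,\pi(w',p')\ge\pi(w,p)-\sqrt{2\delta H}-5\delta$;*

*(b) in polynomial time, a price vector $p''$ with $\pi(w',p'')\ge\pi(w,p)-2\delta I$.*

Part (a) can be applied from $w$ to $w^\circ$ and then back. It follows that the WTK solution for $w^\circ$, with the tiered discount, loses at most $2\sqrt{2\delta H}+O(\delta)$ per consumer in expectation. We next show that half of this loss cannot be removed.

### 2.2 A Family of Hard Markets

A *selection instance* consists of nonempty finite sets $B$ and $R$ and of options $\alpha=1,\dots,M$. Each option has subsets $B_\alpha\subseteq B$ and $R_\alpha\subseteq R$. For a set $A$ of options, let $B(A)=\bigcup_{\alpha\in A}B_\alpha$ and $R(A)=\bigcup_{\alpha\in A}R_\alpha$. The instance is

- *$\epsilon$-separable* if some $A$ has $B(A)=B$ and $|R(A)|\le\epsilon|R|$;
- *$\epsilon$-inseparable* if every $A$ has $|B(A)|\le\epsilon|B|$ or $|R(A)|\ge(1-\epsilon)|R|$.

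This is a gap version of the red-blue set cover problem of Carr et al. (2000). Its hardness follows from Label Cover by standard list-decoding and product arguments (cf. Lund and Yannakakis, 1994).

**Lemma 4** *For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to distinguish $\epsilon$-separable instances from $\epsilon$-inseparable ones.*

Given a selection instance and positive integers $L$ and $N$, we build a market with zero costs. Let $\sigma=L(L+1)/2$.

There are $J=NM$ nonzero sizes. Bundle $j=(s-1)M+\alpha$ has *level* $s\in\{1,\dots,N\}$ and *option* $\alpha\in\{1,\dots,M\}$. Bundle 0 has level 0. There is one consumer for each triple $(r,b,\rho)\in\{1,\dots,N\}\times B\times R$, and consumers are listed in nondecreasing order of $r$. With $n_s=N-s+1$, define
$$\mu_{rs}=\begin{cases}0&\text{if } r<s,\\ n_s+\min\{r-s,L\}&\text{if } r\ge s,\end{cases}\qquad V_{rs}=\sum_{s'=1}^{s}\mu_{rs'} .$$
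The WTP of Consumer $i=(r,b,\rho)$ for the bundle $j\ge1$ with level $s$ and option $\alpha$ is
$$w_{ij}=V_{rs}+\sigma j+\sigma\cdot\mathbf 1\big[\rho\in R_\alpha,\ \text{ or } s=r \text{ and } b\in B_\alpha\big]. \tag{2}$$
We call the last term the *bonus*. The term $\sigma j$ keeps $w_{ij}$ nondecreasing in $j$.

Define $w^\circ_{ij}=V_{rs}+\sigma j+\sigma/2$ for $j\ge1$. Since $\mu_{rs}$ is nondecreasing in $r$, the matrix $w^\circ$ satisfies SCP. So $w$ is $\delta$-close to SCP with $\delta=\sigma/2$. Moreover,
$$\tfrac12N(N+1)\ \le\ H\ \le\ \tfrac12N(N+1)+LN+\sigma MN+\sigma . \tag{3}$$

The two kinds of bonus play different roles. A bonus obtained through $B$ applies only at the consumer's own level, like the changes in Example 1. It lets the vendor raise every price increment by $L$. A bonus obtained through $R$ applies at all levels, so it does not hold the consumer at her own level. The vendor therefore wants to offer options that cover $B$ and avoid $R$.

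**Proposition 5** *Let $Z=\frac1N\sum_{n=1}^Nn(n+\sigma M)$ and $\epsilon\ge0$.*

*(a) If the instance is $\epsilon$-separable, then $\pi^*(w)\ge Z+\frac12LN-\sigma M-\epsilon L(N+L+\sigma M)$.*

*(b) If the instance is $\epsilon$-inseparable, then $\pi^*(w)\le Z+2\epsilon\sigma N+N^{1/2}(\sigma M)^{3/2}+\sigma$.*

### 2.3 The Threshold

For small $\epsilon$ and large $N$, the two bounds differ by about $\frac12NL$. By (3), $\sqrt{2\delta H}$ is about $\frac12N\sqrt{L(L+1)}$. The ratio of these quantities tends to one as $L$ grows, which gives our main result.

**Theorem 6** *Fix $\eta\in(0,1)$ and $\delta_0>0$. Given a market $w$ that is $\delta$-close to SCP and a number $z$, it is NP-hard to distinguish*
$$\pi^*(w)\ge z\qquad\text{from}\qquad\pi^*(w)\le z-(1-\eta)\sqrt{2\delta H}.$$
*This holds even if costs are zero, the WTPs are polynomially bounded integers, $w^\circ$ is supplied, and $0<\delta\le\delta_0H$. Consequently, unless P = NP, there is no constant $C$ for which a polynomial-time algorithm always finds prices with $\pi(w,p)\ge\pi^*(w)-(1-\eta)\sqrt{2\delta H}-C\delta$.*

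The same markets yield a comparative statics result that needs no complexity assumption.

**Corollary 7** *For all $\eta\in(0,1)$ and $\delta_0>0$, there are zero-cost markets $w^\circ$ and $w$ such that $w^\circ$ satisfies SCP, the two differ entrywise by at most $\delta$ with $0<\delta\le\delta_0H$, and $\pi^*(w)-\pi^*(w^\circ)\ge(1-\eta)\sqrt{2\delta H}$. Hence the leading constant in Proposition 3(a) is optimal.*

## 3 Matching Upper Bound: Algorithm and Analysis

We now return to general costs $c_j\ge0$ and show that the constant in Theorem 6 cannot be raised.

### 3.1 Prior Related Work

Chawla et al. (2022) approximate the optimal prices of ordered items by a dynamic program over price scales. For relative error $\epsilon$, the exponent of their running time is polynomial in $1/\epsilon$. With zero costs, their scheme is therefore efficient when $\delta/H$ is a fixed constant, which is why $\delta/H$ must tend to zero in our hard instances. At an accuracy of order $\sqrt{\delta/H}$, however, its exponent grows with $H/\delta$. We also use a dynamic program over price ranges, but SCP lets us keep the exponent independent of $H/\delta$.

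The method of Section 2.1 is fast, but its guarantee pays for the error twice. In the algorithm below, $w^\circ$ only supplies the shapes of candidate price schedules. The candidates are evaluated with the true WTPs.

### 3.2 Reformulation and Approximation

Fix an integer $K\ge1$, assume $\delta>0$, and let
$$\sigma=2\delta,\qquad\kappa=\sigma/K,\qquad d=\sigma+\kappa,\qquad T=\lceil\sqrt{H/d}\,\rceil,\qquad a_{ij}=w^\circ_{ij}-\delta .$$
Then $a_{ij}\le w_{ij}\le a_{ij}+\sigma$ for all $i$ and all $j\ge0$, and $a$ satisfies (1). Let $\mathcal G$ be the set of multiples of $\kappa$ in $[-3dT^2,3dT^2]$.

A function $\varphi$ on $\{0,\dots,J'\}$ is *simple* if its domain splits into at most $8K$ intervals, on each of which $\varphi(j)=a_{ij}+y$ for some Consumer $i$ and some $y\in\mathcal G$. A *menu* has a *floor* $g\in\mathcal G$. It is either empty, or it offers Bundles $0,\dots,J'$, for some $J'\le J$, at the prices
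$$q(j)=\max\{c_j+g,\ \varphi(j)\},$$
where $\varphi$ is simple or identically $-\infty$.

Consider menus $Q_0,\dots,Q_T$. Let $U_t(i)$ be the largest surplus of Consumer $i$ in $Q_t$, measured with $w$. Set $U_t(i)=-\infty$ if $Q_t$ is empty or $t>T$. We say that $i$ *passes* $\tau$ if
$$U_\tau(i)\le\max\{U_{\tau+1}(i),U_{\tau+2}(i),U_{\tau+3}(i)\}.$$
A *plan* consists of menus $Q_0,\dots,Q_T$ and integer cutoffs $1\le\theta_1\le\dots\le\theta_T\le I+1$ such that

1. the floors satisfy $0=g_0\le g_1\le\dots\le g_T$;
2. $Q_0$ offers Bundle 0 at price 0;
3. for $3\le t\le T$, every Consumer $i\ge\theta_t$ passes $t-3$.

For $1\le t\le T$, let $D_t$ be the set of Consumers $i\ge\theta_t$ who pass $t-1$ and, if $t\ge2$, also pass $t-2$. The *score* of the plan is
$$\frac1I\sum_{t=1}^T(g_t-g_{t-1})\,|D_t| .$$

**Proposition 8** *Every plan yields a price vector whose profit per consumer is at least its score. A plan of maximum score, and its price vector, can be found with $(2IJKT)^{O(K)}$ arithmetic operations.*

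It remains to show that a good plan exists. Fix an optimal $p\ge c$. Let $j(i)$ be the purchase of Consumer $i$, let $u_i$ be her surplus, and let $t(i)=\operatorname{tier}(p_{j(i)}-c_{j(i)})$. By Lemma 2, we may fix $\gamma_0,\dots,\gamma_T$ so that
$$\frac1I\sum_i\gamma_{t(i)}\ \ge\ \pi^*(w)-\sqrt{dH}-\tfrac73d. \tag{4}$$
Let $T^*=\max_it(i)$ and $f_i(j)=a_{ij}-u_i$. For $0\le t\le T^*$, define
$$E_t=\{i:t(i)\ge t\},\qquad i_t=\min E_t,\qquad k_t=\min_{i\in E_t}j(i),\qquad F_t(j)=\max_{i\in E_t}f_i(j).$$
Choose $h_t\in E_t$ with $j(h_t)=k_t$, and let $\ell_t=\max\{j(i):1\le i\le h_t\}$. Note that $\ell_t\ge k_t$.

Up to an error of $\sigma$, $F_t(j)$ is the lowest price of Bundle $j$ that draws no consumer in $E_t$ away from her purchase. It may depend on many consumers. The key observation is that it nevertheless has a short approximate description on the sizes that matter.

**Lemma 9** *For $t\le T^*$, there is a simple function $\varphi_t$ on $\{0,\dots,\ell_t\}$ with $F_t-\kappa\le\varphi_t\le F_t$. Its offsets $y$ lie in $[-H-\kappa,\,2\sigma]$.*

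We price menu $t$ by $\varphi_{t+1}$, less a discount of $td$. One step of the discount then covers the error $\sigma+\kappa$.

**Proposition 10** *Some plan has score at least $\pi^*(w)-\sqrt{dH}-\frac73d-\kappa$.*

When $H/\delta$ is very large, $T$ need not be polynomial in the input size. That case is handled by the WTK algorithm together with Proposition 3(b).

**Theorem 11** *For every fixed $\eta\in(0,1]$, there is a deterministic polynomial-time algorithm with the following guarantee. Given nonnegative costs and a WTP matrix that is $\delta$-close to SCP in the given order of consumers, it finds prices $p$ with*
$$\pi(w,p)\ \ge\ \pi^*(w)-(1+\eta)\sqrt{2\delta H}-12\delta .$$

## 4 Conclusion

The exact algorithm of WTK extends to nearly single-crossing markets only at a square-root loss. Unless P = NP, the best worst-case guarantee in polynomial time is $\sqrt{2\delta H}$ per consumer as $\delta/H\to0$, up to a factor arbitrarily close to one. The lower bound applies to a vendor who knows every reservation price, so better data cannot remove it. A vendor who fits an SCP model, runs the WTK algorithm and applies a tiered discount is already within a factor of two of this threshold.

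Two questions remain. Our matching algorithm has an exponent of order $1/\eta$, and we do not know whether this dependence is necessary. Also, our hard markets have WTPs that are not concave in bundle size. WTK allow this, whereas Hitt and Chen (2005) assume concavity. Theorem 11 covers concave WTPs, but the threshold for that class may be lower.

# Appendix

## A Proofs

### A.1 Proof of Lemma 2

**Proof.** Let $\Gamma(x)=d\,x(2T-x)$, which is increasing for $x\le T$. Draw $\xi$ uniformly from $[0,1)$. Set $\gamma_0=0$ and $\gamma_t=\Gamma(t-\xi)$ for $1\le t\le T$. These numbers are nondecreasing and lie in $[0,dT^2]$.

The claim is trivial for $m<d$. For $m\in[d,H]$, since $\Gamma(T)\ge H$, there is an $x\in[0,T)$ with $\Gamma(x)+d(x+1)=m$. Let $t=\lfloor x+\xi\rfloor\le T$. Then $t-\xi=x-\zeta$, where $\zeta$ is uniform on $[0,1)$.

If $t\ge1$, then $\gamma_t+td\le\Gamma(x)+d(x+1)=m$, so $\gamma_{\operatorname{tier}(m)}\ge\gamma_t=\Gamma(x-\zeta)$. If $t=0$, then $\gamma_{\operatorname{tier}(m)}\ge0\ge\Gamma(-\xi)=\Gamma(x-\zeta)$. Therefore,
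$$\mathbb E\,\gamma_{\operatorname{tier}(m)}\ \ge\ \mathbb E\,\Gamma(x-\zeta)=\Gamma(x)-d(T-x)-\tfrac13d=m-dT-\tfrac43d .$$
The result follows because $dT\le\sqrt{dH}+d$. ∎

### A.2 Proof of Proposition 3

**Proof.** We may assume $\delta>0$. Let $j(i)$ be the purchase of Consumer $i$ under $(w,p)$, and let $m_i\in[0,H]$ be its margin. For every $j$,
$$w'_{ij(i)}-p_{j(i)}\ \ge\ w'_{ij}-p_j-2\delta. \tag{5}$$

(a) Apply Lemma 2 with $d=2\delta$, and let $p'_j=p_j-d\operatorname{tier}(p_j-c_j)$. Then $p'_0=0$, and a bundle of tier $t$ has a new margin of at least $\gamma_t$. By (5), under $(w',p')$ Consumer $i$ weakly prefers $j(i)$ to every bundle of a lower tier. So one of her surplus-maximizing bundles has tier at least $\operatorname{tier}(m_i)$, and she yields a margin of at least $\gamma_{\operatorname{tier}(m_i)}$. Taking expectations, averaging over $i$, and using $\frac73d\le5\delta$ gives the claim.

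(b) Keep Bundle 0 and the bundles sold under $(w,p)$. Price all others above $H+\delta$. Rank the distinct margins of the kept bundles $0,1,2,\dots$ in increasing order. Bundle 0 has rank 0, and no rank exceeds $I$. Reduce the price of each kept bundle by $2\delta$ times its rank. By (5), Consumer $i$ has a surplus-maximizing bundle whose rank is at least that of $j(i)$. Its new margin is at least $m_i-2\delta I$. ∎

### A.3 Proof of Lemma 4

**Proof.** We use the following consequence of the PCP theorem (Arora and Safra, 1998; Arora et al., 1998) and parallel repetition (Raz, 1998).

> A Label Cover instance is a bipartite multigraph with edge set $E$ and, for each edge $e$, a set $\Phi_e\subseteq\{1,\dots,q\}^2$ of allowed label pairs for its endpoints. For every $\beta>0$ there is a $q$ for which it is NP-hard to distinguish instances where some labeling of the vertices satisfies all edges from instances where every labeling satisfies at most a fraction $\beta$ of them.

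Let $C=(2/\epsilon)\ln(1/\epsilon)$ and $\beta=1/(64C^2)$. By adding unused labels, we may assume $q\ge1/\epsilon$. Let $\nu=\lceil\log_2(1/\epsilon)\rceil$ and $\nu'=\lfloor\epsilon q\rfloor\ge\epsilon q/2$.

Let $\Omega$ be the set of triples $(e,x,l)$, where $x$ is an endpoint of edge $e$ and $l$ is a label. Set $B=E^\nu$ and $R=\Omega^{\nu'}$. An option $\alpha$ consists of a tuple $(e_1,\dots,e_\nu)\in B$ and one allowed label pair for each coordinate. It *uses* $(x,l)$ if one of these pairs gives label $l$ to vertex $x$. Let $B_\alpha=\{(e_1,\dots,e_\nu)\}$. Let $R_\alpha$ consist of the tuples in $R$ that have a coordinate $(e,x,l)$ with $(x,l)$ used by $\alpha$. Since $q$, $\nu$ and $\nu'$ are constants, the construction has polynomial size.

Suppose a labeling satisfies all edges, and let $A$ be the set of options that agree with it. Then $B(A)=B$. These options use one label at each vertex, so $|R(A)|/|R|\le\nu'/q\le\epsilon$.

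Now suppose every labeling satisfies at most a fraction $\beta$ of the edges, and let $A$ be arbitrary. Let $\Lambda(x)$ be the set of labels used at $x$ by options in $A$. Let $\bar\Lambda$ be the mean of $|\Lambda(x)|$ over a random endpoint of a random edge. If $\bar\Lambda\ge C$, then
$$1-|R(A)|/|R|=(1-\bar\Lambda/q)^{\nu'}\le e^{-C\epsilon/2}=\epsilon .$$

Assume instead that $\bar\Lambda<C$. Call an edge $e=(x,y)$ *good* if $\Phi_e$ meets $\Lambda(x)\times\Lambda(y)$. By Markov's inequality, at most a quarter of the edges have $|\Lambda(x)|+|\Lambda(y)|>8C$. All other edges have $|\Lambda(x)||\Lambda(y)|\le16C^2$. Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. Each good edge of the second kind is then satisfied with probability at least $1/(16C^2)$. Hence the fraction of good edges is at most $\frac14+16C^2\beta=\frac12$. Every coordinate of a tuple in $B(A)$ is good, so $|B(A)|/|B|\le2^{-\nu}\le\epsilon$. ∎

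### A.4 Proof of Proposition 5

**Proof.** (a) Let $A$ witness separability, and let $P_s=\sum_{s'=1}^{s}(n_{s'}+L)$. Price a bundle $j$ of level $s$ at $P_s+\sigma j$ if its option is in $A$. Price the other nonzero bundles above $H$. Before any bonus, the surplus of Consumer $(r,b,\rho)$ from an offered bundle of level $s$ is $V_{rs}-P_s$. By the definition of $\mu$,
$$V_{rs}-P_s\le0\ \text{ for all } s,\qquad V_{rs}-P_s=0\ \text{ for } s\le r-L,\qquad V_{rr}-P_r\ge-(1+\dots+L)=-\sigma .$$

If $\rho\notin R(A)$, she has a bonus on some offered bundle of level $r$, and on no offered bundle of another level. So a bundle of level $r$ maximizes her surplus, and she pays at least $P_r+\sigma M(r-1)$.

If $\rho\in R(A)$ and $r>L$, an offered bundle of level $r-L$ gives her surplus $\sigma$, which is the largest possible. She therefore pays at least
$$P_r+\sigma M(r-1)-L(N+L+\sigma M).$$
This bound also holds when $r\le L$, since it is then nonpositive.

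At most a fraction $\epsilon$ of the consumers have $\rho\in R(A)$. The claim now follows from
$$\frac1N\sum_{r=1}^N(P_r+\sigma Mr)=\frac1N\sum_{s=1}^Nn_s(n_s+L+\sigma M)=Z+\tfrac12L(N+1).$$

(b) Fix any price vector $p$. For the bundle $j$ with level $s$ and option $\alpha$, let $x_{s\alpha}=p_j-\sigma j$. For a pair $(b,\rho)$, define
$$e_s=\min_\alpha\big(x_{s\alpha}-\sigma\mathbf 1[\rho\in R_\alpha]\big),\qquad e'_s=\min_\alpha\big(x_{s\alpha}-\sigma\mathbf 1[\rho\in R_\alpha\text{ or }b\in B_\alpha]\big).$$
Let $\Delta_s=e_s-e'_s\in[0,\sigma]$, and let $e_0=\Delta_0=0$. The best surplus of Consumer $(r,b,\rho)$ at level $s$ is $V_{rs}-e_s$ for $s\ne r$, and $V_{rr}-e'_r$ for $s=r$.

We first show that, for a uniformly random pair $(b,\rho)$,
$$\Pr[\Delta_s>0]\le2\epsilon. \tag{6}$$
If $\Delta_s>0$, then some $\alpha$ with $b\in B_\alpha$ satisfies $x_{s\alpha}<x_{s\alpha'}$ for every $\alpha'$ with $\rho\in R_{\alpha'}$. Sort the options in nondecreasing order of $x_{s\alpha}$, and let $A$ be the longest prefix with $|B(A)|\le\epsilon|B|$. If $A$ contains all options, then $\Delta_s>0$ requires $b\in B(A)$, and (6) follows. Otherwise, let $A^+$ be $A$ together with the next option. Inseparability gives $|R(A^+)|\ge(1-\epsilon)|R|$. The event $\Delta_s>0$ requires $b\in B(A)$ or $\rho\notin R(A^+)$, which proves (6).

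Next, fix $(b,\rho)$ and consider the $N$ consumers $(r,b,\rho)$. Let $s(r)$ be the level bought by the $r$-th of them, and write her surplus as $V_{r,s(r)}-y_r$. Then $y_r\ge e_{s(r)}-\Delta_{s(r)}$, she pays at most $y_r+\sigma+\sigma Ms(r)$, and
$$V_{r,s(r)}-y_r\ \ge\ V_{rs}-e_s\qquad\text{for } s=0,\dots,N. \tag{7}$$
Let $S(r)=\max_{r'\le r}s(r')$, with $S(0)=0$. For $1\le s\le S(N)$, let $r_s=\min\{r:s(r)\ge s\}$. We claim that
$$e_{S(r)}\ \le\ \sum_{s=1}^{S(r)}(\mu_{r_ss}+\Delta_s). \tag{8}$$
We use induction on $r$. The case $r=0$ is trivial, and there is nothing to prove if $S(r)=S(r-1)$. Otherwise $s(r)=S(r)$, and $r_s=r$ for $S(r-1)<s\le S(r)$. Then (7), with $s=S(r-1)$, gives
$$e_{S(r)}\le y_r+\Delta_{S(r)}\le e_{S(r-1)}+\sum_{s=S(r-1)+1}^{S(r)}\mu_{rs}+\Delta_{S(r)},$$
which completes the induction.

Since $V_{rs}$ is nondecreasing in $s$, (7) with $s=S(r)$ gives $y_r\le e_{S(r)}$. Also, $s\le S(r)$ exactly when $r\ge r_s$. By (8), the $N$ consumers together pay at most
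$$\sum_{s=1}^{S(N)}(N-r_s+1)(\mu_{r_ss}+\sigma M)+N\sigma+N\sum_{s=1}^N\Delta_s. \tag{9}$$

If $r_s=s+k$ with $k\ge0$, the $s$-th term of the first sum is at most
$$(n_s-k)(n_s+k+\sigma M)\le n_s(n_s+\sigma M).$$
If $r_s<s$, the term is at most $N\sigma M$. This can exceed $n_s(n_s+\sigma M)$ only when $n_s<\sqrt{N\sigma M}$, which happens for at most $\sqrt{N\sigma M}$ levels. So the first sum in (9) is at most $NZ+(N\sigma M)^{3/2}$. Dividing (9) by $N$, averaging over $(b,\rho)$, and using (6) proves (b). ∎

### A.5 Proof of Theorem 6

**Proof.** We may assume $\eta$ is rational. Let $L=\lceil2/\eta\rceil$ and $\epsilon=\eta/(8(L+2))$. Take an instance from Lemma 4. By adding options with $B_\alpha=R_\alpha=\emptyset$, we may assume that $M$ exceeds any given constant. Build the market (2) with $N=M^4$. It has polynomial size, and its WTPs are polynomially bounded integers.

Let $z$ be the lower bound in Proposition 5(a), and let $z'$ be the upper bound in Proposition 5(b). The numbers $L$, $\sigma$ and $\epsilon$ are constants, and $N^{1/2}M^{3/2}=o(N)$ as $M\to\infty$. Using $2\sigma=L(L+1)$,
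$$z-z'=\tfrac12LN\big(1-2\epsilon(L+2)\big)-o(N)=\tfrac12LN(1-\eta/4)-o(N).$$
By (3),
$$\sqrt{2\delta H}=\sqrt{\sigma H}=(1+o(1))\,\tfrac12N\sqrt{L(L+1)} .$$
Since $\sqrt{L/(L+1)}\ge1-\frac1{2L}\ge1-\eta/4$, we obtain $z-z'\ge(1-\eta)\sqrt{2\delta H}$ for large $M$. By (3), we also have $\delta\le\delta_0H$ for large $M$. This proves the hardness claim.

For the last statement, suppose such an algorithm exists for some $C$. Apply the hardness claim with $\eta/2$, and with $\delta_0$ so small that $0<\delta\le\delta_0H$ implies $C\delta<\frac\eta2\sqrt{2\delta H}$. The algorithm's prices then earn more than $z-(1-\eta/2)\sqrt{2\delta H}$ exactly in the first case. Their profit can be evaluated in polynomial time, so P = NP. ∎

### A.6 Proof of Corollary 7

**Proof.** Let $M=|B|=|R|=1$ and $R_1=\emptyset$. Let $w$ be the market (2) with $B_1=B$, and let $\tilde w$ be the market with $B_1=\emptyset$. The first instance is $0$-separable and the second is $0$-inseparable. By Proposition 5, $\pi^*(w)-\pi^*(\tilde w)\ge\frac12LN-o(N)$ for fixed $L$ as $N\to\infty$.

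The SCP matrix $w^\circ$ equals $\tilde w+\sigma/2$ on the nonzero bundles. Lowering their prices by $\sigma/2$ reproduces in $\tilde w$ all the surpluses under $w^\circ$. Hence $\pi^*(w^\circ)\le\pi^*(\tilde w)+\sigma/2$. Together with (3), this gives
$$\pi^*(w)-\pi^*(w^\circ)\ge\big(\sqrt{L/(L+1)}-o(1)\big)\sqrt{2\delta H}.$$
Take $L$ large and then $N$ large. ∎

### A.7 Proof of Proposition 8

**Proof.** Given a plan, charge for each bundle the lowest price at which any of its menus offers it. Price the remaining bundles above $H$. All menu prices are nonnegative, so Condition 2 makes the price of Bundle 0 zero.

Fix Consumer $i$, and let $\tau^*$ be the largest index that maximizes $U_\tau(i)$. Her best bundle in $Q_{\tau^*}$ maximizes her surplus under the combined prices, and no other menu offers it for less. She therefore yields a margin of at least $g_{\tau^*}$.

By the choice of $\tau^*$, she does not pass $\tau^*$. On the other hand, a member of $D_t$ passes every $\tau$ with $0\le\tau<t$. For $\tau\ge t-2$, this is the definition of $D_t$. For $\tau\le t-3$, it follows from Condition 3 and $\theta_{\tau+3}\le\theta_t$. So $i\in D_t$ implies $t\le\tau^*$, and
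$$\sum_{t:\,i\in D_t}(g_t-g_{t-1})\le g_{\tau^*}.$$
Averaging over $i$ shows that the profit per consumer is at least the score.

Since $|\mathcal G|=O(KT^2)$, there are $(2IJKT)^{O(K)}$ menus. Condition 3 for index $t$ and the $t$-th term of the score depend only on $(\theta_t,Q_{t-3},\dots,Q_{t+2})$, where indices outside $\{0,\dots,T\}$ are omitted. Take as the states of stage $t$ those tuples that meet the conditions involving only their entries. Join states of consecutive stages if they agree on their common menus and have $\theta_t\le\theta_{t+1}$. Plans are exactly the paths through stages $1,\dots,T$, and the score is additive along a path. A longest-path computation finds a best plan within the stated bound. ∎

### A.8 Proof of Lemma 9

**Proof.** From $a\le w\le a+\sigma$ and the optimality of each purchase,
$$f_i(j)\le p_j\ \text{ for all } j,\qquad f_i(j(i))\ge p_{j(i)}-\sigma. \tag{10}$$
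Hence $f_{i'}(j(i))\le f_i(j(i))+\sigma$ for all $i$ and $i'$. By (1), $f_{i'}-f_i$ is nondecreasing when $i'\ge i$ and nonincreasing when $i'\le i$. Therefore,
$$f_{i'}(j)\le f_i(j)+\sigma\qquad\text{if } i'\ge i \text{ and } j\le j(i),\quad\text{or if } i'\le i \text{ and } j\ge j(i). \tag{11}$$

Consider first $0\le j\le k_t$. Every member of $E_t$ is at least $i_t$, so $F_t-f_{i_t}$ is nondecreasing. It is nonnegative, and it is at most $\sigma$ by (11), since $k_t\le j(i_t)$. Thus $F_t(j)-a_{i_tj}$ is monotone with values in an interval of length $K\kappa$. Round it down to a multiple of $\kappa$, and add back $a_{i_tj}$ to define $\varphi_t(j)$. This uses at most $K+1$ intervals.

Now consider $k_t<j\le\ell_t$, and write $h=h_t$. We have $F_t-f_h=\max\{G^-,G^+\}$, where
$$G^-=\max_{i\in E_t,\ i\le h}(f_i-f_h),\qquad G^+=\max_{i\in E_t,\ i\ge h}(f_i-f_h).$$
Both functions are nonnegative, $G^-$ is nonincreasing, and $G^+$ is nondecreasing. Since $j\ge j(h)$, (11) gives $f_i(j)\le f_h(j)+\sigma$ for every $i\le h$. So $G^-\le\sigma$. Choose $i''\le h$ with $j(i'')=\ell_t$. For $i\ge h$, (11) gives
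$$f_i(j)\le f_{i''}(j)+\sigma\le f_h(j)+2\sigma,$$
so $G^+\le2\sigma$. Therefore $F_t-f_h$ is first nonincreasing and then nondecreasing, with values in $[0,2\sigma]$. Rounding $F_t(j)-a_{hj}$ as before uses at most $2(2K+1)$ intervals.

In total there are at most $5K+3\le8K$ intervals. Since $0\le u_i\le H$, all offsets lie in $[-H-\kappa,2\sigma]$. Since $H\le dT^2$, they belong to $\mathcal G$. ∎

### A.9 Proof of Proposition 10

**Proof.** For $t>T^*$, set $k_t=\ell_t=J$ and $\varphi_t\equiv-\infty$. The sequence $k_t$ is nondecreasing. Let $g_t$ be $\gamma_t$ rounded down to a multiple of $\kappa$. For $T^*<t\le T$, let $Q_t$ be empty with floor $g_t$. For $t\le T^*$, let $Q_t$ offer Bundles $0,\dots,J_t$ at the prices $q_t$, where
$$J_t=\min\{\ell_{t+1},k_{t+2}\},\qquad q_t(j)=\max\{c_j+g_t,\ \varphi_{t+1}(j)-td\}.$$
These are menus, because $d$ is a multiple of $\kappa$ and $H+\kappa+Td\le3dT^2$. Condition 1 holds. Condition 2 holds because $\varphi_1(0)\le p_0=0$ by (10).

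We record three facts. First, (10) gives $\varphi_{t+1}(j)\le p_j$. Also, the purchase of a consumer in $E_t$ has margin at least $\gamma_t+td$. Hence
$$q_t(j(i))\le p_{j(i)}-td\qquad\text{if } i\in E_t \text{ and } j(i)\le J_t. \tag{12}$$
Since $k_t\le k_{t+1}\le J_t$, this applies in particular to $i=h_t$.

Second, for $\tau<T^*$, Lemma 9 gives
$$q_\tau(j)\ge f_i(j)-\kappa-\tau d\qquad\text{if } i\in E_{\tau+1} \text{ and } j\le J_\tau. \tag{13}$$

Third, let $\tau+2\le t\le T^*$, and suppose that some $i'\in E_{\tau+1}$ has $f_{i'}(k_t)\ge p_{k_t}-\lambda$. Then
$$U_t(i)-U_\tau(i)\ \ge\ (t-\tau-1)d-\lambda\qquad\text{for all } i\ge i'. \tag{14}$$
To see this, note that every $j\le J_\tau$ satisfies $j\le k_{\tau+2}\le k_t$. So
$$w_{ik_t}-w_{ij}\ \ge\ f_{i'}(k_t)-f_{i'}(j)-\sigma\ \ge\ \big(q_t(k_t)+td-\lambda\big)-\big(q_\tau(j)+\kappa+\tau d\big)-\sigma .$$
The first inequality uses $a\le w\le a+\sigma$ and (1). The second uses (12) and (13). Since $d=\sigma+\kappa$, (14) follows.

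This gives two sufficient conditions for Consumer $i$ to pass $\tau$.

*(A) $\tau+2\le T^*$ and $i\ge h_{\tau+2}$.* By (10), we may apply (14) with $t=\tau+2$, $i'=h_t$ and $\lambda=\sigma\le d$.

*(B) $\tau+3\le T^*$, and some $i''\in E_{\tau+1}$ has $i''\le i$ and $j(i'')\ge k_{\tau+3}$.* Let $t=\tau+3$. If $i\ge h_t$, apply (14) with $i'=h_t$ and $\lambda=\sigma$. Otherwise $i''<h_t$, and (11) and (10) give
$$f_{i''}(k_t)\ge f_{h_t}(k_t)-\sigma\ge p_{k_t}-2\sigma.$$
Then apply (14) with $i'=i''$ and $\lambda=2\sigma\le2d$.

Set $\theta_t=i_t$ for $1\le t\le T^*$, and $\theta_t=I+1$ otherwise. These cutoffs are nondecreasing. Condition 3 follows from (B) with $i''=i_{\tau+3}$. So we have a plan.

We next show that Consumer $i$ passes every $\tau<t(i)$. Write $t=t(i)$. If $t\ge\tau+3$, then (B) applies with $i''=i$. Assume therefore that $t\in\{\tau+1,\tau+2\}$. There are three cases.

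- Suppose $j(i)\le J_t$. Then (12) gives $U_t(i)\ge u_i+td$. By (13) and $w_{ij}\le f_i(j)+u_i+\sigma$, we have $U_\tau(i)\le u_i+(\tau+1)d$. So $i$ passes $\tau$.
- Suppose $j(i)>k_{\tau+3}$. Then $k_{\tau+3}<J$, so $\tau+3\le T^*$, and (B) applies with $i''=i$.
- Suppose $J_t<j(i)\le k_{\tau+3}$. Since $J_t\ge k_{t+1}$, we must have $t=\tau+1$. Then $J_t<k_{t+2}$, so $J_t=\ell_{\tau+2}<j(i)$. It follows that $\tau+2\le T^*$. By the definition of $\ell_{\tau+2}$, we also have $i>h_{\tau+2}$. So (A) applies.

Consequently, $D_t\supseteq E_t$ for $1\le t\le T^*$. The score is thus at least
$$\frac1I\sum_ig_{t(i)}\ \ge\ \frac1I\sum_i\gamma_{t(i)}-\kappa,$$
and (4) completes the proof. ∎

### A.10 Proof of Theorem 11

**Proof.** Compute $w^\circ$ by linear programming.

Suppose first that $H\ge8I^2\delta$, which includes the case $\delta=0$. WTK show that optimal prices for a WTP matrix satisfying SCP can be computed in $O(IJ)$ time. Compute such prices for $w^\circ$, make them satisfy $p\ge c$ as in Footnote 1, and transfer them to $w$ by Proposition 3(b). The same proposition, applied from $w$ to $w^\circ$, gives $\pi^*(w^\circ)\ge\pi^*(w)-2\delta I$. The total loss is at most $4\delta I\le\sqrt{2\delta H}$.

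Now suppose that $H<8I^2\delta$, and let $K=\lceil1/\eta\rceil$. Then $T\le2I$, so the algorithm of Proposition 8 runs in polynomial time for fixed $\eta$. By Propositions 8 and 10, its prices lose at most $\sqrt{dH}+\frac73d+\kappa$ per consumer. Since $d\le2\delta(1+\eta)\le4\delta$ and $\kappa\le2\delta$, this is at most $(1+\eta)\sqrt{2\delta H}+12\delta$. ∎

[^1]: The maximum exists because there are finitely many allocations, and the best prices supporting each implementable one solve a linear program with bounded value. To obtain $p\ge c$, reprice every bundle of negative margin at $c_j+H+1$. Consumers who bought such a bundle now yield a nonnegative margin. Every other consumer's purchase still maximizes her surplus.

[^2]: Proofs are collected in the appendix.
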